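# When Degree Noise Matters: A Threshold for the Hyperbolic Graph Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperbolic graph distance (HGD) of Shi and Meyer estimates latent distances from shortest paths in which an edge costs the product of the degrees of its endpoints. Its analysis assumes that the latent radii are known, but the index is computed from observed degrees. We study this substitution in the Poissonized threshold hyperbolic random graph, with bounded average degree and degree exponent between 2 and 3. Its effect changes at the exponent $(7+\sqrt{17})/4\approx 2.78$. Below this value, at every average degree, HGD underestimates by at least a constant the distance of all high-degree pairs of the giant component whose angle lies in a suitable fixed range. Above it, if the average degree is small enough, HGD is uniformly consistent for such pairs at all angles bounded away from zero. The bias returns when the average degree is large enough. Adding $\log^2N$ to each degree in the path costs, where $N$ is the expected number of nodes, removes the bias for all these parameters.

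## 1 Introduction

Hop counts say little about latent positions in a scale-free network, because hubs bring most nodes within a few steps of each other. Shi and Meyer (2026) proposed charging each edge the product of the degrees of its endpoints. The resulting index, HGD, correlates strongly with the latent distance in their experiments.

The index is derived in two steps. First the latent radii are treated as known, so that the cost of any path bounds the separation of its ends from above. Then each radius is replaced by an estimate based on the degree. The second step looks harmless, since large degrees are concentrated and errors of both signs occur along a path. A shortest path, however, is free to seek out nodes whose degrees happen to be small. This leads to our question:

*When does HGD still estimate the latent distance if it is computed from observed degrees?*

In a hyperbolic random graph with degree exponent $2\alpha+1\in(2,3)$, the answer depends on whether $\alpha$ exceeds
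$$\alpha_c=\frac{3+\sqrt{17}}8\approx0.890 .$$

### 1.1 Main Contribution and Organization

All results concern the Poissonized threshold model with bounded average degree. Consistency refers to high-degree pairs of the giant component at angles bounded away from zero, and is defined in Section 3.3.

- For $1/2<\alpha<\alpha_c$, HGD is inconsistent at every average degree. Shortest paths cost a constant fraction less than the arcs they span.
- For $\alpha_c<\alpha<1$, HGD is consistent when the average degree is small enough. The threshold $\alpha_c$ is therefore sharp.
- For every $1/2<\alpha<1$, HGD is inconsistent when the average degree is large enough. Above $\alpha_c$, a higher edge density thus destroys consistency.

**Organization of this paper:** Section 3 introduces the model and the index. Section 4 treats the biased regime and Section 5 the consistent one. Section 6 gives a correction. The proofs are in Appendices A–C.

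## 2 Related Work

Hyperbolic random graphs were introduced by Krioukov et al. (2010). Their degrees were analyzed by Gugelmann et al. (2012) and their giant component by Bode et al. (2015). Estimation of latent distances from graph distances has been studied in Euclidean models by Arias-Castro et al. (2021) and Dani et al. (2021).

The closest statistical result is Theorem 5.1 of Shi and Meyer (2026), which bounds the error of HGD with known radii by finding one suitable common neighbor. For a typical pair in a sparse graph, the probability it guarantees tends to zero. To our knowledge, the index computed from observed degrees has not been analyzed.

The closest probabilistic work is that of Komjáthy et al. (2023, 2024), on first passage percolation with costs proportional to a power of the product of *expected* degrees. HGD with known radii lies on the boundary between their polynomial and linear phases, where they determine the growth exponent. In a footnote to the first paper they expect actual degrees to give the same results. Our theorems do not contradict this. They show that actual degrees can change the leading constant, and that the degree exponent and the density decide whether they do.

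Several of our tools have precedents. Boxes like those of Appendix A appear in Müller and Staps (2019). Bridging a gap by one edge and recursing on the two remaining gaps is the hierarchy of Biskup (2004). The competition between rare rewards and the cost of reaching them resembles cumulative merging (Ménard and Singh, 2016) and entropy-controlled last passage percolation (Berger and Torri, 2019). We control it with a recursion of the kind studied by Derrida and Retaux (2014). The comparison of exponents in Section 4.1 is in the spirit of the criterion of Harris (1974).

## 3 Preliminaries

### 3.1 Hyperbolic Random Graphs

Fix $\alpha\in(1/2,1)$ and $\nu>0$, and let $N=\nu e^{R/2}\to\infty$. The nodes form a Poisson process with $N$ points on average in the hyperbolic disk of radius $R$. Angles are uniform, and radii have density $\alpha\sinh(\alpha r)/(\cosh\alpha R-1)$. Two nodes are adjacent if their hyperbolic distance $d_{uv}$ is at most $R$.

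The average degree tends to $8\nu\alpha^2/(\pi(2\alpha-1)^2)$. We call the largest component the *giant*, and write "whp" for "with probability tending to one".

### 3.2 Weights and Chords

Put
$$\gamma=2\alpha,\qquad m=e^{R/2},\qquad \lambda=\frac\nu\pi,\qquad \kappa=\frac{2\lambda\gamma}{\gamma-1}.$$
Give node $v$ the *weight* $w_v=e^{(R-r_v)/2}\in[1,m]$ and the *position* $x_v=m\theta_v/2$ on a circle of diameter $m$. Two nodes at angle $\Delta\theta\in[0,\pi]$ are separated by the arc $|x_u-x_v|=m\Delta\theta/2$ and by the chord $\ell(u,v)=m\sin(\Delta\theta/2)$. In these coordinates the intensity of nodes is
$$\lambda\gamma w^{-\gamma-1}\,\frac{1-(w/m)^{2\gamma}}{(1-m^{-\gamma})^2}\,dx\,dw. \tag{1}$$
For $w_u\ge w_v$, Appendix A shows that
$$\ell(u,v)\le w_uw_v\Big(1-\frac{w_u^2}{w_v^2m^2}\Big)\ \Longrightarrow\ u\sim v\ \Longrightarrow\ \ell(u,v)\le w_uw_v. \tag{2}$$
We call $w_uw_v-\ell(u,v)$ the *slack* of the edge $uv$.

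### 3.3 The Index and Its Error

The degree $k_v$ has mean close to $\kappa w_v$, so the estimated weight is $\hat w_v=k_v/\kappa$. Let $\hat T$ be the shortest-path metric with edge costs $\hat w_u\hat w_v$, and let $T$ be the one with costs $w_uw_v$. The index of Shi and Meyer is
$$\mathrm{HGD}(u,v)=R+2\log\frac{\hat T(u,v)}{\hat w_u\hat w_v},$$
in which $\kappa$ cancels. For $\theta_1>0$, whp and uniformly over connected pairs with $\Delta\theta\ge\theta_1$,
$$\mathrm{HGD}(u,v)-d_{uv}=2\log\frac{\hat T(u,v)}{\ell(u,v)}-2\log\frac{\hat w_u\hat w_v}{w_uw_v}+o(1). \tag{3}$$

The second term is noise at the two endpoints, which does not vanish at bounded degree. We therefore let $\mathcal P(\theta_1)$ be the set of pairs in the giant with $\Delta\theta\ge\theta_1$ and both degrees at least $\log^2N$. We call HGD **consistent** if, for every $\theta_1>0$,
$$\max_{(u,v)\in\mathcal P(\theta_1)}|\mathrm{HGD}(u,v)-d_{uv}|\to0\quad\text{in probability.}$$
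Our bounds on $\hat T$ itself need no restriction on degrees.

**Proposition 3.1.** *Let $1/2<\alpha<1$, $\nu>0$ and $\zeta=\min(\gamma-1,2-\gamma)/10$. Whp, (3) holds and its second term is $o(1)$ uniformly on $\mathcal P(\theta_1)$. Moreover, whp all $u,v$ in the giant satisfy*
$$\hat T(u,v)\le\ell(u,v)+O(m^{1-\zeta}),$$
*and the same bound holds for $T$.*

By (2) and the triangle inequality for chords, $T\ge\ell$. So with true weights the path cost recovers the chord for all these parameters, and any failure is caused by degree noise.

## 4 The Biased Regime

### 4.1 Slack Against Noise

The following heuristic locates the threshold. The heaviest node in an arc of length $D$ has weight about $D^{1/\gamma}$. Its neighbors at distance of order $D$ mostly have weight about $W=D^{1-1/\gamma}$. About $sW^{-\gamma}$ of these edges have slack below $s$, so the smallest slack is about $D^{\gamma-1}$.

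Degree noise at the lighter endpoint changes the cost of such an edge by about $D/\sqrt W=D^{(\gamma+1)/(2\gamma)}$. Noise beats slack exactly when $2\gamma^2-3\gamma-1<0$, that is, when $\alpha<\alpha_c$.

### 4.2 HGD Underestimates Distances

**Theorem 4.1.** *Suppose that either*

1. *$1/2<\alpha<\alpha_c$ and $\nu>0$, or*
2. *$1/2<\alpha<1$ and $\nu\ge\nu_1(\alpha)$, a sufficiently large constant.*

*Then there is $\rho=\rho(\alpha,\nu)\in(0,1)$ such that whp all $u,v$ in the giant satisfy*
$$\hat T(u,v)\le\rho\,|x_u-x_v|+o(m).$$
*Consequently there are $\theta_0,c>0$ with the following property. For each $\theta_1\in(0,\theta_0)$, whp $\mathcal P(\theta_1)$ contains pairs with $\Delta\theta\le\theta_0$, and all of them satisfy $\mathrm{HGD}(u,v)\le d_{uv}-c$. In particular, HGD is not consistent.*

The proof, in Appendix B, finds edges that cost less than their length. It joins boundedly many of them to cross a block of large constant length at a net saving. The saving is then repeated in almost every block.

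## 5 The Consistent Regime

Above $\alpha_c$, edges that cost less than their length still occur. The next theorem shows that at low density no path can profit from them on the scale of the whole circle.

**Theorem 5.1.** *Let $\alpha_c<\alpha<1$, and choose $b$ with*
$$\frac2{4\alpha-1}<b<2\alpha-1.$$
*There is $\nu_0=\nu_0(\alpha,b)>0$ such that for $\nu\le\nu_0$, whp all $u,v$ in the giant satisfy*
$$\ell(u,v)-m^b\log m\ \le\ \hat T(u,v)\ \le\ \ell(u,v)+O(m^{1-\zeta}).$$
*In particular, HGD is consistent.*

The interval for $b$ is nonempty exactly when $\alpha>\alpha_c$. The proof, in Appendix C, charges each edge of chord $\ell$ a toll $\ell^b$ and records as a *prize* the amount by which its cost falls short of $\ell+\ell^b$. A multiscale argument shows that on every path the tolls pay for almost all the prizes.

**Corollary 5.2.** *Let $\alpha\in(1/2,1)$ with $\alpha\ne\alpha_c$. HGD is consistent for some $\nu>0$ if and only if $\alpha>\alpha_c$.*

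## 6 Applications

**Interpreting the index.** A constant bias can coexist with the high rank correlations reported by Shi and Meyer. It matters when the numerical values are used as distances, as in graph embedding. Our results are asymptotic and do not measure the bias at practical sizes.

**A correction.** Let $\tilde T$ be defined as $\hat T$ is, with every $k_v$ replaced by $k_v+\log^2N$. It is computed by the same shortest-path algorithm.

**Proposition 6.1.** *For all $1/2<\alpha<1$ and $\nu>0$, whp $|\tilde T-\ell|=o(m)$ uniformly on the giant. Hence $R+2\log(\tilde T(u,v)/(\hat w_u\hat w_v))$ is consistent.*

The proof is at the end of Appendix A.

## 7 Conclusion

For degree exponents between 2 and 3, replacing latent radii by degrees biases HGD at every constant average degree if the exponent is below $(7+\sqrt{17})/4$. For larger exponents, HGD is consistent at low density and biased at high density.

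We have not settled the case $\alpha=\alpha_c$ at low density, or whether a single critical value of $\nu$ separates the two behaviors above $\alpha_c$. We also have not determined the exact size of the bias.

## Appendix A. Basic Estimates and Proofs of Propositions 3.1 and 6.1

Throughout, $m$ is large. Constants $C,c>0$ depend only on $\gamma$ and on auxiliary exponents, never on $\lambda$ or on the scales $L,K$ used below. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with everything else fixed.

We use the Mecke formula (Last and Penrose, 2017): the mean of a sum over tuples of distinct nodes is the integral, against the intensity, of the mean with that tuple added. We also use the standard bounds for a Poisson variable $X$ of mean $\mu$:
$$\mathbb P(X\ge\mu+a)\le e^{-a^2/(2\mu+2a/3)},\qquad\mathbb P(X\le\mu-a)\le e^{-a^2/(2\mu)}.$$

### A.1 Geometry and Degrees

For nodes with radii $r,r'$ and weights $w,w'$, the law of cosines reads
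$$\cosh d=\cosh(r-r')+2\sinh r\sinh r'\,(\ell/m)^2.$$
Hence they are adjacent exactly when $\ell^2\le(ww')^2Q$, where
$$Q=\frac{(1-e^{r-r'-R})(1-e^{r'-r-R})}{(1-e^{-2r})(1-e^{-2r'})}.$$
If $r+r'\ge R$ then $Q\le1$, and otherwise $ww'>m\ge\ell$. Also $Q\ge(1-e^{|r-r'|-R})^2$. This proves (2). In particular, nodes of weight at most $m/2$ are adjacent whenever $\ell\le ww'/2$.

The degree of a node of weight $w$ is Poisson. Let $\bar k(w)$ be its mean, and let $\bar k_Z(w)$ be the mean number of neighbors of weight less than $Z$.

**Lemma A.1.**

1. $\bar k_Z(w)\ge\kappa w(1-CZ^{1-\gamma})$ *for* $0<Z\le m/w$.
2. $\bar k(w)-\bar k_Z(w)\le C\kappa wZ^{1-\gamma}$ *for* $Z\ge1$.
3. $|\bar k(w)-\kappa w|\le C\kappa w(w/m)^{\gamma-1}$.

*Proof.* The positions within chord distance $a$ of a point have total length at least $2a$ if $a\le m$. They always have total length at most $2a(1+\min(1,a/m)^2)$. By (1) and (2), for $1\le Z\le m/w$,
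$$\bar k_Z(w)\ge2\lambda\gamma w\int_1^Zz^{-\gamma}\big(1-(w/m)^2-2(z/m)^2\big)\,dz .$$
This gives part 1, which is trivial for $Z<1$. Integrating the upper bound with $a=wz$ gives part 2 and the upper half of part 3. The lower half is part 1 with $Z=m/w$. ∎

A union bound shows that whp every node satisfies
$$w_v\le w_{\max}:=m^{1/\gamma}\log m,\qquad|k_v-\bar k(w_v)|\le C\Big(\sqrt{\bar k(w_v)\log m}+\log m\Big). \tag{A.1}$$
On this event, $\hat w_v/w_v=1+o(1)$ uniformly over nodes of degree at least $\log^2N$.

The law of cosines can also be written as
$$2\cosh d=\Big(\frac w{w'}\Big)^2+\Big(\frac{w'}w\Big)^2+\Big(\frac{m\ell}{ww'}\Big)^2\Big(1-\frac{w^4}{m^4}\Big)\Big(1-\frac{w'^4}{m^4}\Big).$$
If $w,w'\le w_{\max}$ and $\Delta\theta\ge\theta_1$, the last term dominates and diverges. So $d=R+2\log(\ell/(ww'))+o(1)$. This proves the first assertion of Proposition 3.1.

### A.2 Ladders

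Let $i_*$ be the least integer with $4^{i_*}\ge2\pi m$. For $1\le i\le i_*$, cut the circle into equal arcs of length between $4^i/16$ and $4^i/8$. A *box of level $i$* is such an arc times the weight range $[2^i,2^{i+1})$.

A box is *sound* if it is nonempty and all its nodes have $\hat w\le2w$. Its mean number of nodes is of order $\lambda2^{(2-\gamma)i}$, and each node has $\hat w>2w$ with probability at most $e^{-c\lambda2^i}$. Hence
$$\mathbb P(\text{a given box of level }i\text{ is not sound})\le C\exp\big(-c\lambda2^{(2-\gamma)i}\big). \tag{A.2}$$
Choose a representative in each nonempty box, and let $a_i(x)$ be the representative of the level-$i$ box over position $x$. Call $x$ *$i$-rooted* if all boxes over $x$ of levels $i,\dots,i_*$ are sound.

**Lemma A.2.** *Let $x$ be $i$-rooted.*

1. *If $y$ is $i'$-rooted, then $\hat T(a_i(x),a_{i'}(y))\le C(|x-y|+4^i+4^{i'})$.*
2. *If a node $z$ has $2^i\le w_z\le m/2$ and $|x_z-x|\le1$, then $\hat T(z,a_i(x))\le2^{i+2}\hat w_z$.*

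*Proof.* The nodes $a_j(x)$ and $a_{j+1}(x)$ are within distance $5\cdot4^j/8$, so they are adjacent, at cost at most $32\cdot4^j$. Climb from both ends to the least level $j\ge\max(i,i')$ with $4^j\ge4|x-y|$. There the two representatives are within distance $4^j/2$, so they are equal or adjacent. Summing the costs gives part 1.

In part 2, the two nodes are within distance $1+4^i/8\le4^i/2$, so they are equal or adjacent. ∎

### A.3 The Upper Bound

Put $\eta=m^{-\zeta}$, and choose $B=2^{i_1}\in(m^\zeta/2,m^\zeta]$. Whp (A.1) holds, every position is $i_1$-rooted, and every arc of length $2B^2$ contains at most $B^3$ nodes. By (A.1) and Lemma A.1,
$$\begin{aligned}
\hat w_v&\le3B&&\text{if }w_v<B,\\
\hat w_v&\le2w_v&&\text{if }w_v\ge B,\\
\hat w_v&\le(1+\eta)w_v&&\text{if }\sqrt{\eta m}\le w_v\le2\sqrt m.
\end{aligned} \tag{A.3}$$

**Lemma A.3.** *Whp all $a_{i_1}(x)$ belong to the giant, and every $u$ in the giant has $\hat T(u,a_{i_1}(x_u))=O(m^{1-\zeta})$.*

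*Proof.* Call a node *high* if its weight is at least $B$. By Lemma A.2, all high nodes lie in one component and satisfy the bound. That component has more than $B^3$ nodes.

Let $u$ be a node that is not high and whose component has more than $B^3$ nodes. Follow a simple path from $u$ until it first reaches a high node or leaves the arc $A=[x_u-B^2,x_u+B^2]$.

Suppose it leaves $A$ without reaching a high node. Each half of $A$ contains a whole box of level $i_1+1$. So some edge $zz'$ of the path, with $x_z\in A$, passes over the position of a representative $a$ with $w_a\ge2B$. Then
$$\ell(z,a)\le\ell(z,z')\le w_zw_{z'}\le w_zw_a/2,$$
and $z$ is adjacent to $a$.

In either case, $u$ reaches a high node through at most $B^3$ nodes of $A$ that are not high. This shows that the component of the high nodes is the giant. The path costs $O(B^5+Bw_{\max})$ and ends within distance $O(Bw_{\max})$ of $x_u$. By Lemma A.2, returning to $a_{i_1}(x_u)$ costs $O(Bw_{\max})$. All these terms are $O(m^{1-\zeta})$. ∎

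*Completion of the proof of Proposition 3.1.* Cut the circle into arcs of length between $\eta m/2$ and $\eta m$. Cover the weights in $[\sqrt{\eta m},2\sqrt m]$ by consecutive intervals of ratio $1+\eta$. Each resulting cell has mean occupancy at least $c\lambda\eta^2m^{1-\gamma/2}$, a positive power of $m$. So whp no cell is empty.

Given $u,v$ in the giant, put $\ell'=\ell(u,v)+2\eta m$. Choose distinct nodes $u',v'$ within distance $\eta m$ of $x_u,x_v$, with weights in $[(1+\eta)\sqrt{\ell'},(1+\eta)^4\sqrt{\ell'}]$. By (2) they are adjacent. By (A.3) their edge costs at most $(1+\eta)^{10}\ell'=\ell(u,v)+O(\eta m)$. By Lemmas A.2 and A.3, joining $u$ to $u'$ and $v'$ to $v$ costs $O(\eta m)$.

This subsection used the values $\hat w_v$ only through (A.3), which the true weights also satisfy. So the bound holds for $T$ as well. ∎

*Proof of Proposition 6.1.* The values $(k_v+\log^2N)/\kappa$ also satisfy (A.3), so $\tilde T\le\ell+O(m^{1-\zeta})$ on the giant. By (A.1) and Lemma A.1, they are at least $(1-o(1))w_v$ uniformly in $v$. Hence $\tilde T\ge(1-o(1))T\ge(1-o(1))\ell$. Consistency follows as in (3). ∎

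## Appendix B. Proof of Theorem 4.1

### B.1 Choice of Scales

Choose $t\ge0$ with
$$\frac{2\gamma^2}{3\gamma+1}<1+t<\frac{2\gamma}{\gamma+1}. \tag{B.1}$$
In case 1 we take $t=0$, which is allowed because $\alpha<\alpha_c$, and let $L$ be a large integer. In case 2 we take $t>0$, which is possible because $\gamma^2<2\gamma+1$, and put $L=\lceil\lambda^{1/t}\rceil$. In both cases $\log\lambda/\log L\to t$ as $L\to\infty$. We first fix $L$ large and then let $m\to\infty$.

Let $\sigma=2/(\gamma+1)$. For $D\in[L^\sigma,L]$ define
$$H=(\lambda DL^{-2\varepsilon})^{1/\gamma},\qquad W=D/H,\qquad\delta=(\kappa W)^{-1/2},\qquad g(D)=\delta D.$$
For small $\varepsilon>0$ and large $L$, uniformly in $D$,
$$L^{3\varepsilon}\le W\le HL^{-\varepsilon},\qquad H\le L^\sigma,\qquad\lambda g(D)W^{-\gamma}\ge L^{3\varepsilon},\qquad g(L)\ge L^{\sigma+2\varepsilon}. \tag{B.2}$$
To see this, write $D=L^s$ with $s\in[\sigma,1]$. At $\varepsilon=0$ the exponents of $L$ are as follows, and (B.1) gives the stated strict inequalities.

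| Quantity | Exponent |
|---|---|
| $W$ | $((\gamma-1)s-t)/\gamma>0$ |
| $H/W$ | $2(s+t)/\gamma-s>0$ |
| $H$ | $(s+t)/\gamma<\sigma$ |
| $\lambda g(D)W^{-\gamma}$ | $(s+t)(3\gamma+1)/(2\gamma)-\gamma s>0$ |
| $g(L)$ | $1-(1+t)(\gamma-1)/(2\gamma)>\sigma$ |

### B.2 Edges That Cost Less Than Their Length

**Lemma B.1.** *Let $[x,y]$ be an arc of length $D\in[L^\sigma,L]$. With probability at least $1-e^{-L^c}$ there is an edge $uv$ such that*

- $x_u\in I:=[x,x+DL^{-\varepsilon}]$ *and* $x_v\in J:=[y-DL^{-\varepsilon},y]$;
- $w_u,w_v\in[L^\varepsilon,2L^\sigma]$ *and* $\hat w_u,\hat w_v\le4L^\sigma$;
- $\hat w_u\hat w_v\le x_v-x_u-g(D)/8$.

*Proof.* Write $g=g(D)$. Each event used below fails with probability at most $e^{-L^c}$.

The mean number of nodes over $I$ with weight in $[H,2H)$ is at least $cL^\varepsilon$. Reveal them and choose one, $u$. Call a node $v$ over $J$ a *candidate* if
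$$g/16\le w_uw_v-(x_v-x_u)\le g/8.$$
A candidate has weight in $[W/4,2W]$, and by (2) it is adjacent to $u$ when $m$ is large.

Cut $J$ into $\lceil L^\varepsilon\rceil$ equal pieces. By (B.2), the mean number of candidates in a piece is at least
$$c\lambda\,DL^{-2\varepsilon}\,(g/H)\,W^{-\gamma-1}=c\lambda gW^{-\gamma}L^{-2\varepsilon}\ge cL^\varepsilon.$$
So we can select one candidate in every second piece.

The selection does not involve nodes of weight less than $Z=L^\varepsilon$. A candidate's neighbors of such weight lie within distance $4WZ$ of it. This is less than half the length of a piece, because $H\ge L^{4\varepsilon}$. Given the selection, the numbers of these neighbors are therefore independent Poisson variables. Their means satisfy $\bar k_Z(w_v)\ge\kappa w_v/2\ge L^\varepsilon$.

By the central limit theorem, each count is at most $\bar k_Z(w_v)-3\sqrt{\kappa w_v}$ with probability at least $c$. So this holds for some selected candidate $v$.

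The Mecke formula, Lemma A.1 and the Poisson bounds give two further events.

- Every node over $J$ of weight $w\in[W/4,2W]$ has at most $\bar k(w)-\bar k_Z(w)+\sqrt{\kappa w}$ neighbors of weight at least $Z$. The failure probability per node is at most $\exp(-c\min(Z^{\gamma-1},\sqrt{\kappa W}))$.
- Every node over $I$ of weight $w\in[H,2H)$ has $\hat w\le w(1+\delta/8)$. The failure probability per node is at most $\exp(-cH/W)$.

Since $\bar k(w_v)=\kappa w_v+o(1)$, we get $k_v\le\kappa w_v-\sqrt{\kappa w_v}$. Thus $\hat w_v\le w_v(1-\delta/\sqrt2)$. Using $w_uw_v\ge D/2$,
$$\hat w_u\hat w_v\le w_uw_v(1-\delta/2)\le(x_v-x_u)+g/8-g/4.$$
The bounds on the weights follow from (B.2). ∎

### B.3 Crossing a Block

Choose $2^{i_0}\in(L^\varepsilon/2,L^\varepsilon]$ and write $a=a_{i_0}$. Cut the circle into blocks $[jL,(j+1)L]$, leaving one remainder shorter than $L$.

A block is *good* if all its integer points are $i_0$-rooted, and an edge as in Lemma B.1 exists for all its integer points $x,y$ with $y-x\ge L^\sigma$. By (A.2) and Lemma B.1, each block is bad with probability at most $p=e^{-L^c}$.

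For integers $x\le y$ in a good block, put $f(x,y)=\hat T(a(x),a(y))-(y-x)$. If $y-x<L^\sigma$, Lemma A.2 gives $f(x,y)\le CL^\sigma$. Otherwise, use the edge $uv$ of Lemma B.1, and join its ends to $a(\lfloor x_u\rfloor)$ and $a(\lceil x_v\rceil)$ by part 2 of Lemma A.2. This gives
$$f(x,y)\le f(x,\lfloor x_u\rfloor)+f(\lceil x_v\rceil,y)-g(y-x)/8+CL^{\sigma+\varepsilon}.$$
Each step shrinks lengths by a factor of at least $L^\varepsilon$, so the recursion has depth at most $\lceil1/\varepsilon\rceil$. Keeping only the first saving and using (B.2), every good block $[x,x+L]$ satisfies
$$\hat T(a(x),a(x+L))\le L-g(L)/8+CL^{\sigma+\varepsilon}\le L-g(L)/16. \tag{B.3}$$

### B.4 Summing over Blocks

We claim that whp every arc $A$ contains at most $p|A|/L+o(m)$ bad blocks.

Fix $\chi>0$. By (A.2), ignoring boxes above a large fixed level changes the status of a block with probability at most $\chi/2$. The remaining conditions concern only nodes of bounded weight at bounded distance from the block, and their degrees. By (2) and part 2 of Lemma A.1, there is $\Lambda$, independent of $m$, such that these nodes have no neighbor farther than $\Lambda$ from the block, except with probability $\chi/2$.

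So the status of a block agrees, with probability at least $1-\chi$, with a function of its $\Lambda$-neighborhood. The indicators of blocks more than $2\Lambda$ apart therefore have covariance at most $4\chi$. As $\chi$ is arbitrary, the number of bad blocks in a given arc has variance $o(m^2)$. Apply Chebyshev's inequality to $n$ equal arcs and let $n\to\infty$ slowly. This proves the claim.

Now let $u,v$ be in the giant, and let $A$ be the shorter arc between them. Enter and leave the ladders by Lemma A.3. Cross the good blocks of $A$ by (B.3), and cross the stretches before, between and after them by Lemma A.2. The total cost is at most
$$|A|\Big(1-\frac{g(L)}{16L}+Cp\Big)+o(m).$$
For large $L$ the bracket is a constant $\rho\in(0,1)$.

Finally, choose $\theta_0$ so that $\rho\,\theta/2\le\sqrt\rho\,\sin(\theta/2)$ for all $\theta\le\theta_0$. By Proposition 3.1, $\mathrm{HGD}-d\le\log\rho+o(1)$ on the stated pairs. Such pairs exist, because the nodes $a_{i_1}(x)$ have degree of order $m^\zeta$ and are spaced $O(m^{2\zeta})$ apart. ∎

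## Appendix C. Proof of Theorem 5.1

The upper bound is Proposition 3.1, and consistency then follows from (3). We prove the lower bound. The hypotheses give
$$\tfrac23<b<\gamma-1,\qquad\tfrac1b+\tfrac12<\gamma,\qquad\gamma>\tfrac32. \tag{C.1}$$
We choose a small $\varepsilon>0$, then a large integer $K$, and finally a small $\lambda\le1$.

For an edge $e=uv$ with chord $\ell_e$, define its *prize*
$$Y_e=(\ell_e+\ell_e^b-\hat w_u\hat w_v)_+ .$$
By the triangle inequality for chords, any path from $u$ to $v$ costs at least $\ell(u,v)+\sum\ell_e^b-\sum Y_e$. It suffices to show that whp every simple path satisfies
$$\sum Y_e\le\sum\ell_e^b+m^b\log m. \tag{C.2}$$

### C.1 Classes of Edges

A *class* is a pair of powers of two $H\ge W\ge1$. An edge $uv$ with $w_u\ge w_v$ belongs to it if $w_u\in[H,2H)$ and $w_v\in[W,2W)$. Put $D=HW$, so that $\ell_e\le4D$.

Whp, classes with $D>8m$ carry no prize. Indeed, on the event (A.1) both endpoints have weight at least $m/w_{\max}$, and hence $\hat w\ge w/2$. The edge then costs at least $2m\ge\ell_e+\ell_e^b$.

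For a class with $D\le8m$, put
$$\delta=D^\varepsilon(\kappa W)^{-1/2},\qquad G=(4D)^b+8\delta D,\qquad S=G^{1/b}\ge4D.$$
We make two definitions relative to this class.

- A node $z$ with weight in $[H,2H)\cup[W,2W)$ is *deficient* if it has fewer than $\kappa w_z(1-\delta)$ neighbors of weight below $W/16$.
- An ordered pair of distinct nodes $(u,v)$ with $w_u\in[H,2H)$ and $w_v\in[W,2W)$ is *tight* if $0\le w_uw_v-\ell(u,v)\le G$.

By part 1 of Lemma A.1 and $\gamma>3/2$, the count in the first definition has mean at least $\kappa w_z(1-CW^{-1/2})$. For small $\lambda$ this is at least $\kappa w_z(1-\delta/2)$. Hence
$$\mathbb P(z\text{ is deficient})\le\exp(-D^{2\varepsilon}/8). \tag{C.3}$$

Every edge of the class has $Y_e\le8D$. If neither endpoint is deficient, the edge costs at least $w_uw_v-8\delta D$. In that case $Y_e\le G$, and $Y_e=0$ unless the pair is tight.

For an arc $I$, let $F(I)$ be the number of deficient nodes over $I$. Let $M(I)$ be the largest number of node-disjoint tight pairs whose first nodes lie over $I$. Define
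$$P_{H,W}(I)=2G\,M(I)+16D\,F(I).$$
The edges of a simple path split into two matchings, and each node lies on at most two of them. So for any partition of the circle into arcs, the prizes of this class on a simple path sum to at most $\sum P_{H,W}(I)$, taken over the arcs that the path visits.

**Lemma C.1.** *There is $\xi>0$ such that for every arc with $|I|\le KS$,*
$$\mathbb E\,M(I)^2+D^2\,\mathbb E\,F(I)^2\le CK^2\lambda^{1/4}D^{-\xi}.$$

*Proof.* The mean number of nodes over $I$ with weight in $[H,2H)$ is at most
$$\mu_1=C\lambda|I|H^{-\gamma}.$$
Given such a node, the position of a tight partner ranges over a set of length at most $CD$. For each position, its weight ranges over an interval of length at most $G/H$. So the mean number of tight pairs is at most
$$\mu_2=C\lambda^2|I|\,G\,D^{-\gamma}.$$

Put $\mu=\min(\mu_1,\mu_2)$. The Mecke formula, applied to distinct nodes and to disjoint pairs, gives $\mathbb EM\le\mu$ and $\mathbb EM(M-1)\le\mu^2$.

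Let $X=HW^{1/2}\ge D^{1/2}$. Then $G\le C\lambda^{-1/2}\max(D^b,D^\varepsilon X)$. If the maximum is $D^b$, then by (C.1),
$$\mu\le\mu_2\le CK\lambda^2G^{1+1/b}D^{-\gamma}\le CK\lambda^{3/4}D^{b+1-\gamma}.$$
Otherwise,
$$\mu\le\sqrt{\mu_1\mu_2}\le CK\lambda^{3/2}G^{1/2+1/b}X^{-\gamma}\le CK\lambda^{1/2}D^{2\varepsilon}X^{1/2+1/b-\gamma}.$$
By (C.1), for small $\varepsilon$ both bounds are at most $CK\lambda^{1/2}D^{-\xi}$. This gives the bound on $\mathbb EM^2\le\mu+\mu^2$.

Next, $S\le C\lambda^{-3/4}D^2$, so $\lambda|I|\le CK\lambda^{1/4}D^2$. Adding a node of weight at least $W$ does not affect whether another node is deficient. The Mecke formula and (C.3) therefore give
$$\mathbb EF^2\le C\big(\lambda|I|+\lambda^2|I|^2\big)\exp(-D^{2\varepsilon}/8),$$
which completes the proof. ∎

A class with $S>\pi m$ has $D$ at least of order $m^{1/2}$. Apply Lemma C.1 to the whole circle and sum over these classes. Whp none of them carries a prize, and we discard them.

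### C.2 Paying for the Prizes

Let $J$ be the least integer with $K^J\ge\pi m$, and put $s_j=\pi mK^{j-J}$ for $0\le j\le J$. Take nested partitions of the circle into *blocks of level $j$*, each of length $s_j$.

Assign each remaining class to the least $j$ with $s_j\ge S$. Since $s_0\le1<S$, we have $j\ge1$ and $s_j<KS$. For a block $I$ of level $j$, let $P(I)$ be the sum of $P_{H,W}(I)$ over the classes assigned to $j$. These classes have $1\le G\le s_j^b$, and $\sum_{H,W}(HW)^{-\xi/2}<\infty$. So Lemma C.1 and Minkowski's inequality give
$$\mathbb E\,P(I)^2\le CK^2\lambda^{1/4}s_j^{2b}. \tag{C.4}$$

Fix a simple path, and let $n_j$ be the number of level-$j$ blocks that it visits. Cut the path into segments, starting a new one at the first node whose arc distance from the current starting node is at least $s_j$. Each segment meets at most three blocks. The edges leading from one starting node to the next satisfy $\sum\min(1,\ell_e/s_j)\ge1/2$. Hence
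$$n_j\le3+6\sum_e\min(1,\ell_e/s_j).$$
Since $0<b<1$, summing two geometric series gives $\sum_js_j^b\min(1,\ell/s_j)\le C\ell^b$. So there is $\beta>0$, depending only on $b$, with
$$\beta\sum_{j=1}^Js_j^b\,n_j\le\sum_e\ell_e^b+Cm^b. \tag{C.5}$$

Thus the tolls provide a budget $\beta s_j^b$ for every visited block of level $j$. We pass the unpaid prizes upward. Put $U=V=0$ at level 0. For a block $I$ of level $j\ge1$, put
$$U(I)=P(I)+\sum_{I'}V(I'),\qquad V(I)=\big(U(I)-\beta s_j^b\big)_+,$$
where $I'$ runs over the $K$ children of $I$. These variables do not depend on the path.

By induction on the level, the sum of $P(I'')-\beta|I''|^b$ over the visited blocks $I''\subseteq I$ of positive level is at most $V(I)$. Let $V_*$ be the value of $V$ on the whole circle. With (C.5), every simple path satisfies
$$\sum Y_e\le\sum\ell_e^b+Cm^b+V_*. \tag{C.6}$$

### C.3 The Unpaid Prizes Are Small

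Blocks of the same level are identically distributed. At level $j$, $V(I)$ depends only on nodes within arc distance $2s_j$ of $I$, because every pair examined has chord at most $4D\le s_j$. So $V(I)$ is independent of $V(I')$ for all but at most nine blocks $I'$ of that level.

Let $u_j=\mathbb E\,U(I)^2/s_j^{2b}$. From $V\le U$ and $(U-a)_+\le U^2/(4a)$ we obtain
$$\mathbb EV^2\le u_js_j^{2b},\qquad\mathbb EV\le\frac{u_js_j^b}{4\beta}.$$
Bound the variance and the squared mean of the sum over children separately, and use (C.4). This gives
$$u_j\le CK^2\lambda^{1/4}+18K^{1-2b}\,u_{j-1}+\frac{K^{2-2b}}{8\beta^2}\,u_{j-1}^2 .$$

Since $b>1/2$, we can fix $K$ with $18K^{1-2b}\le1/3$. Put $u_*=8\beta^2K^{2b-2}/3$, and take $\lambda$ so small that $CK^2\lambda^{1/4}\le u_*/3$. As $u_0=0$, induction gives $u_j\le u_*$ for all $j$.

Therefore $\mathbb EV_*^2\le u_*(\pi m)^{2b}$, and whp $V_*\le\frac12m^b\log m$. Together with (C.6), this proves (C.2). ∎
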